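# Kernel Set-Membership Filtering with an Unknown Error Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—A set-membership filter is normally told the bound that its error should meet. This paper shows that withholding the bound costs only an absolute constant factor in the worst-case number of large errors. We consider any bounded kernel and models with a known bound on their norm. We construct a deterministic filter whose error, on every data sequence, exceeds the best bound in hindsight by more than $\varepsilon$ at only $O(M(\varepsilon))$ instants. Here $M$ is an explicit function of the Kolmogorov widths of the kernel. Conversely, a filter that is given a valid bound $\gamma$ can be forced to exceed $\gamma+\varepsilon$ at $\Omega(M(\varepsilon))$ instants, whenever $\varepsilon\le\min\{\gamma^2,1/16\}$ in normalized units. Each update of the proposed filter solves a family of convex programs. Under bounded noise with power-law tails at its endpoints, the expected total number of updates at resolution $\varepsilon$ is $O(M(\varepsilon))$, with a noise-dependent constant. If the norm bound is also unknown, an infinite filter bank attains asymptotic error $2\gamma$. For Gaussian and Laplacian kernels on a cube, no deterministic filter improves this factor of two.**

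***Index Terms*—Adaptive filters, set-membership filtering, kernel methods, unknown error bound, mistake bounds.**

## I. Introduction

Set-membership filtering (SMF) seeks to keep the filtering error below a bound $\gamma$, and it updates only when a new sample violates that bound [2]–[4]. Kernel methods carry this approach to nonlinear systems [1], [5]. For their K-BEACON and K-SM-NLMS algorithms, Chen, Werner, Kuh and Huang [1] obtain $\limsup_i|e_i|\le\gamma$, provided that some model fits all the data within the prescribed $\gamma$.

This proviso is the main difficulty in using SMF. If $\gamma$ is too small, the membership set becomes empty and the guarantee is lost. If it is too large, the filter stops learning early. The right value depends on both the noise and the modeling error, and in the first example of [1] it is selected by a grid search over preliminary runs. It is therefore natural to ask whether a filter can meet the *smallest* feasible bound without being told it, and at what cost.

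Automatic bound estimation [6] and time-varying bounds [7] address this question for linear models under statistical assumptions. In adaptive control, Sokolov [8] obtained asymptotically near-optimal performance for finite-dimensional plants with an unknown disturbance bound. Recent optimal uncertainty bounds for kernel regression still take the noise bound as given [9]. Online interval prediction without such knowledge is studied in [10], with a multiplicative loss in interval length.

When $\gamma$ is known, counting large errors is a mistake-bound problem. Such problems are governed by shattered trees [11], [12], and spectral mistake bounds for kernels are classical [13]. To our knowledge, no earlier filter attains the optimal count for general kernels when $\gamma$ is unknown.

This paper constructs such a filter. The main results are as follows.

- For every bounded kernel and a known norm bound, the filter exceeds the best bound in hindsight by more than $\varepsilon$ only $O(M(\varepsilon))$ times. No noise model or excitation condition is needed.
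- For every $\gamma>0$ and all sufficiently small $\varepsilon$, this count is optimal up to an absolute constant, even among filters that know $\gamma$.
- Under bounded random noise with power-law endpoint tails, the expected number of updates at resolution $\varepsilon$ is also $O(M(\varepsilon))$.
- If neither bound is known, the best deterministic asymptotic guarantee is exactly $2\gamma$ for Gaussian and Laplacian kernels on a cube.

Tuning the threshold of a conventional filter cannot give the first result. Even for a scalar linear model, every deterministic tuning rule can be forced to incur order $\varepsilon^{-1/2}$ violations, whereas $M(\varepsilon)=\log(2/\varepsilon)$.

The construction borrows inscribed ellipsoids from [14], multiplicative weights from [15], and weight sharing from [16]. Its use of intersecting intervals is in the spirit of Lepski's method [17]. The new ingredients are a rule that combines filters with different thresholds without inflating the error bound (Lemma 1), and an estimate of the progress lost when a threshold changes (Lemma 3).

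Section II formulates the problem, and Section III derives the filter. Section IV states its guarantees and the lower bounds. Section V gives examples, and Section VI concludes. Longer proofs are in the appendices.

*Notation:* We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, $t_+=\max\{t,0\}$ and $\log^+t=(\log t)_+$. The symbols $\#$ and $\mathbf 1\{\cdot\}$ denote cardinality and an indicator. The semidefinite order is $\preceq$. The letter $C$ denotes an absolute constant that may change between occurrences.

## II. Kernel Filtering with an Unknown Bound

Let $\kappa$ be a bounded positive semidefinite kernel on a set $\mathcal X$. Let $\mathcal H$ be its reproducing kernel Hilbert space, and put $\phi(\mathbf x)=\kappa(\cdot,\mathbf x)$. The model class is a ball of known radius in $\mathcal H$. After rescaling the kernel and the outputs, we may assume
$$\sup_{\mathbf x}\kappa(\mathbf x,\mathbf x)=1,\qquad \mathcal F=\{f\in\mathcal H:\|f\|\le1\}.$$
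In particular, $|f(\mathbf x)|\le1$ for $f\in\mathcal F$.

A *filter* forms $\hat y_i$ from $\mathbf x_i$ and the preceding data, and then observes $y_i\in\mathbb R$. Its error is $e_i=y_i-\hat y_i$. The smallest bound for which the membership set at time $n$ is non-empty is
$$\gamma_n=\min_{f\in\mathcal F}\max_{i\le n}|y_i-f(\mathbf x_i)|.$$
We measure performance by the number of *violations*,
$$N_n(\varepsilon)=\#\{i\le n:|e_i|>\gamma_n+\varepsilon\}.$$

The kernel enters through its Kolmogorov widths
$$\omega_k=\inf_{\dim V<k}\ \sup_{\mathbf x}\operatorname{dist}(\phi(\mathbf x),V),\qquad k\ge1,$$
where $V$ ranges over subspaces of $\mathcal H$. Define
$$s_k=\frac{\omega_k}{\sqrt k},\qquad M(\varepsilon)=\sum_{k\ge1}\log^+\frac{2s_k}{\varepsilon}.\tag{1}$$
For $0<\varepsilon\le1$,
$$M(\varepsilon)\ge\log(2/\varepsilon),\qquad M(\varepsilon/2)\le10M(\varepsilon).\tag{2}$$
The first inequality follows from $s_1=1$. For the second, each of the first three terms of $M(\varepsilon/2)$ is at most $2M(\varepsilon)$. The remaining terms sum to at most $4M(\varepsilon)$, because $s_k\le s_{\lfloor k/4\rfloor}/2$ for $k\ge4$.

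For $j=0,1,\ldots$, put
$$\delta_j=2^{-j},\qquad k_j=\min\{k:s_k<\delta_j/2\},\qquad K_j=\sum_{l=0}^jk_l.$$
The sequence $k_j$ is non-decreasing, and $2\le k_j\le2\,\#\{k:s_k\ge\delta_j/2\}$. If $j$ is the least index with $4\delta_j\le\varepsilon\le1$, then $\delta_j>\varepsilon/8$. Exchanging the order of summation gives
$$K_j\le2\sum_k\log^+\frac{4s_k}{\delta_j}\le2M(\varepsilon/16)\le CM(\varepsilon).\tag{3}$$

## III. A Kernel SMF Algorithm Without an Error Bound

The algorithm keeps a dictionary $\mathcal D$ of data pairs. Its best fitting error is
$$g=g(\mathcal D)=\min_{f\in\mathcal F}\max_{(\mathbf x,y)\in\mathcal D}|y-f(\mathbf x)|,\qquad g(\emptyset)=0.$$
This is a lower bound on $\gamma_n$, but the gap between them is unknown. We therefore run one component filter for each dyadic size of the gap. Component $j$ has a *threshold* $\theta_j$ and a *target* $\ell_j$:
$$g_j=\delta_j\lfloor g/\delta_j\rfloor,\qquad\theta_j=g_j+2\delta_j,\qquad\ell_j=g_j+4\delta_j.\tag{4}$$
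These satisfy
$$g+\delta_j<\theta_j\le g+2\delta_j,\qquad g+3\delta_j<\ell_j\le g+4\delta_j,\qquad2\theta_j\le\ell_j+g.\tag{5}$$
Thus each threshold lies at most halfway from $g$ to its target.

### A. Combining Filters with Different Thresholds

Consider a finite or countable family of components with outputs $z_j$, thresholds $\theta_j$, targets $\ell_j$ and summable positive weights $\pi_j$. We say that $y$ *refutes* component $j$ if $|y-z_j|\ge\theta_j$. Define
$$W(y)=\sum_{j:\,|y-z_j|\ge\theta_j}\pi_j,\qquad Q(r)=\sum_{j:\,\ell_j<r}\pi_j,$$
$$r(y)=\sup\{r:Q(r)\le2W(y)\},\qquad\mathcal I=\bigcap_{y\in\mathbb R}[y-r(y),\,y+r(y)].\tag{6}$$
An interval with $r(y)=\infty$ is understood to be $\mathbb R$.

*Lemma 1:* Suppose that some $g\ge0$ satisfies $g\le\ell_j$ and $2\theta_j\le\ell_j+g$ for all $j$. Then $\mathcal I$ is non-empty, and its point $\hat y$ nearest to zero satisfies
$$Q(|y-\hat y|)\le2W(y)\quad\text{for every }y\in\mathbb R.\tag{7}$$
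If all $|z_j|\le1$, then $|\hat y|\le1$.

*Proof:* Since $Q(g)=0$, we have $r(y)\ge g$. Take $y,y'$ with $W(y)\le W(y')$. If $\ell_j<|y-y'|-g$, then $2\theta_j<|y-y'|$, so $y$ or $y'$ refutes component $j$. Hence
$$Q(|y-y'|-g)\le W(y)+W(y')\le2W(y').$$
It follows that $|y-y'|\le g+r(y')\le r(y)+r(y')$.

The intervals in (6) therefore intersect pairwise. Each is compact or equal to $\mathbb R$, so they have a common point. Since $Q$ is non-decreasing and left-continuous, $|y-\hat y|\le r(y)$ implies (7).

Finally, suppose that all $|z_j|\le1$. As $\theta_j\le\ell_j$, every component with $\ell_j<|y|-1$ is refuted by $y$. Thus $r(y)\ge|y|-1$, and the intervals still intersect pairwise when $[-1,1]$ is added to them. ∎

After observing $y$, we update the weights by
$$\pi_j\leftarrow\pi_j\Big(1+\tfrac14\mathbf 1\{|y-\hat y|>\ell_j\}-\tfrac12\mathbf 1\{|y-z_j|\ge\theta_j\}\Big).\tag{8}$$
By (7), the total weight does not increase. The factor multiplying $\pi_j$ is at least
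$$(5/4)^{\mathbf 1\{|y-\hat y|>\ell_j\}}\;2^{-\mathbf 1\{|y-z_j|\ge\theta_j\}}.\tag{9}$$
Consequently, the combined output can often miss a target only if the corresponding component is often refuted.

### B. Inscribed Ellipsoids

Let $\mathcal P$ be the set of self-adjoint operators on $\mathcal H$ such that $0\prec\mathbf P\preceq\mathbf I$ and $\mathbf I-\mathbf P$ has finite rank. Their determinants are finite products of eigenvalues. Write $\mathbf P[\mathbf x]=\langle\phi(\mathbf x),\mathbf P\phi(\mathbf x)\rangle$. For $\theta>g(\mathcal D)$ and $k\ge1$, define
$$\begin{aligned}\Phi(\mathcal D,\theta,k)=\min_{w\in\mathcal F,\ \mathbf P\in\mathcal P}\ &k\|w\|^2-\ln\det\mathbf P\\ \text{s.t. }\ &|y-w(\mathbf x)|+\sqrt{\mathbf P[\mathbf x]/k}\le\theta,\quad(\mathbf x,y)\in\mathcal D.\end{aligned}\tag{10}$$
The constraints place an ellipsoid with center $w$ inside every stored constraint set. Component $j$ uses the optimal center $w_j$ for $(\mathcal D,\theta_j,k_j)$.

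Problem (10) is finite-dimensional. Let $U$ be the span of the stored feature vectors. Project $w$ onto $U$, and replace $\mathbf P$ by its compression to $U$, extended by the identity. This preserves the constraints. It does not increase the objective, since the discarded Schur complement is at most $\mathbf I$.

The problem is feasible because $\theta>g(\mathcal D)$, and its minimum is attained by compactness of sublevel sets. The substitution $\mathbf P=\mathbf A^2$, with $0\prec\mathbf A\preceq\mathbf I$, makes it a convex program determined by the Gram matrix and the stored outputs.

Clearly $\Phi\ge0$. It does not decrease when pairs are added, and it does not increase with $\theta$. The next two lemmas quantify these changes.

*Lemma 2:* Let $w$ be an optimal center for $(\mathcal D,\theta,k)$, and let $\mathcal D'=\mathcal D\cup\{(\mathbf x_*,y_*)\}$. If $|y_*-w(\mathbf x_*)|\ge\theta>g(\mathcal D')$, then
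$$\Phi(\mathcal D',\theta,k)\ge\Phi(\mathcal D,\theta,k)+1/9.$$

*Lemma 3:* Let $g=g(\mathcal D)$ and $\theta\ge g+\delta_j$. If $g<\theta'\le g+18\delta_j$ and $k'\ge1$, then
$$\Phi(\mathcal D,\theta,k_j)\le\Phi(\mathcal D,\theta',k')+9k_j+k'.\tag{11}$$
Moreover,
$$\Phi(\mathcal D,\theta,k_j)\le10K_j.\tag{12}$$

*Proofs:* See Appendix A. ∎

Restarting a component could lose all its progress, which is of order $K_j$. By (11), a change of threshold loses only the part belonging to the scales involved.

### C. The Complete Algorithm

Fix $2\le J\le\infty$, and call $\varepsilon_J=4\delta_J$ the *resolution*, with $\varepsilon_\infty=0$. Component indices range over the integers $0\le j\le J$.

---

**Algorithm 1** Kernel SMF with an unknown error bound

*Initialization:* Set $\mathcal D=\emptyset$, $g=0$, $w_j=0$ and $\pi_j=2^{-j-1}$. Compute (4).

*For $i\ge1$:*

1. Set $z_j=w_j(\mathbf x_i)$, and output the point $\hat y_i$ of (6) nearest to zero.
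2. Observe $y_i$. If $|e_i|\le\ell_j$ for all $j$, discard the pair and go to the next instant (innovation check).
3. Update the weights by (8).
4. Insert $(\mathbf x_i,y_i)$ into $\mathcal D$. Recompute $g$, the quantities (4), and the centers $w_j$.
5. If some threshold changed, let $r$ be the least such index and put $S=\sum_{l\ge r}\pi_l$. Set $\pi_j=2^{r-j-1}S$ for all $j\ge r$.

---

For finite $J$ and $m$ stored pairs, a prediction needs $m$ kernel evaluations and $O(mJ+J\log J)$ further operations. Indeed, $W$ is a step function with at most $2J+2$ breakpoints, so (6) can be evaluated after sorting. An update solves $J+2$ convex programs of size polynomial in $m$. The analysis assumes exact solutions.

## IV. Convergence Analysis

The first theorem holds for arbitrary data, including inputs generated by feedback.

*Theorem 1:* For every kernel normalized as in Section II, every data sequence, every $n$, and every $\varepsilon\in(0,1]$ with $\varepsilon\ge\varepsilon_J$, Algorithm 1 satisfies
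$$N_n(\varepsilon)\le CM(\varepsilon).$$
In particular, for $J=\infty$ we have $\limsup_i|e_i|\le\sup_n\gamma_n$.

*Proof:* See Appendix B. ∎

Exact widths are not needed to run the algorithm. Any non-increasing sequence of upper bounds starting at 1 can replace $\omega_k$ in both the algorithm and Theorem 1.

The next theorem shows that supplying the error bound improves this guarantee by at most a constant factor.

*Theorem 2:* Fix any normalized kernel, $\gamma>0$, and $0<\varepsilon\le\min\{\gamma^2,1/16\}$. For every deterministic filter, even one that knows $\gamma$ and $\varepsilon$, there is a finite data sequence with $\gamma_n\le\gamma$ and
$$\#\{i\le n:|e_i|>\gamma+\varepsilon\}\ge\tfrac12M(16\varepsilon)\ge M(\varepsilon)/C.$$
For randomized filters, half this bound holds in expectation.

*Proof:* See Appendix C. ∎

We next consider the number of updates, which also bounds the dictionary size. The following condition is a two-sided version of the boundary assumptions used in membership-set convergence results such as [18].

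*Definition 1:* The noise $v_i$ has *endpoint exponent* $\beta>0$ at the bound $\gamma>0$ if there are constants $0<c_1\le c_2$ such that, for both signs and all real $s$,
$$c_1T(s)\le\operatorname{Prob}\{\pm v_i>\gamma-s\mid\text{past},\mathbf x_i\}\le c_2T(s),\qquad T(s)=\min\Big\{1,\frac{s_+}{2\gamma}\Big\}^{\beta}.$$

Uniform noise on $[-\gamma,\gamma]$ has $\beta=c_1=c_2=1$.

*Theorem 3:* Let $J$ be finite.

(a) On every data sequence, Algorithm 1 makes at most $C(1+\gamma_n/\varepsilon_J)M(\varepsilon_J)$ updates by time $n$.

(b) Suppose that $y_i=f(\mathbf x_i)+v_i$, where $f\in\mathcal F$ and the noise satisfies Definition 1. Then the expected number of updates over the infinite horizon is at most $C'M(\varepsilon_J)$. Also, for $\varepsilon_J\le\varepsilon\le1$,
$$\sum_{i=1}^\infty\mathbb E\big(|\hat y_i-f(\mathbf x_i)|-\varepsilon\big)_+^\beta\le C'M(\varepsilon).\tag{13}$$
The constant $C'$ depends only on $\gamma,\beta,c_1,c_2$, none of which is given to the filter.

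*Proof:* See Appendix D. ∎

The last theorem determines what happens when the norm bound is withheld as well. Its first part also permits outliers and unbounded noise.

*Theorem 4:* (a) For every normalized kernel there is a deterministic filter, using countably many components, with the following property. For all data, all $n$, all $f\in\mathcal H$, $\gamma\ge0$ and $0<\varepsilon\le1$, with $B=\max\{1,\|f\|\}$,
$$\#\{i\le n:|e_i|>2\gamma+\varepsilon\}\le7\,\#\{i\le n:|y_i-f(\mathbf x_i)|>\gamma\}+C\big[M(\varepsilon/B)+\log(1+\gamma)\big].$$
Hence $\limsup_i|e_i|\le2\gamma$ whenever some $f\in\mathcal H$ fits all the data within $\gamma$.

(b) Let $\kappa$ be continuous and strictly positive definite on a metric space with a non-isolated point. Suppose that a deterministic filter has $e_i\to0$ on every noiseless sequence $y_i=f(\mathbf x_i)$ with $f\in\mathcal H$. Then for every $\gamma>0$ there is a sequence with all $|y_i|\le\gamma$ on which $\limsup_i|e_i|\ge2\gamma$.

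*Proof:* See Appendix E. ∎

## V. Examples

### A. Example 1: Linear Kernel

For the linear kernel on the unit ball of $\mathbb R^L$, we have $\omega_k=1$ for $k\le L$ and $\omega_k=0$ otherwise. Thus $M(\varepsilon)=\Theta(L\log(2/\varepsilon))$ for $\varepsilon\le1/L$.

With this kernel and $L=1$, K-BEACON and K-SM-NLMS predict $\hat y_i=w_{i-1}x_i$, where the slope depends only on past data. This remains true under any rule for adapting their bounds from past data. Filters of this form cannot achieve a logarithmic count.

*Observation:* Let $L=1$ and $\varepsilon=(4m)^{-2}$ for an integer $m\ge1$. Every deterministic filter of the above form has $N_n(\varepsilon)\ge m=\frac14\varepsilon^{-1/2}$ on some sequence with $\gamma_n\le2$.

*Proof:* Put $\sigma=1/(4m)$, $p_r=r/m$ and $b_r=1+\sigma p_r$. The slope $p_r$ fits the pair $(\sigma,-1)$, and all pairs $(1,b_l+p_l)$ with $l\le r$, within $b_r$.

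Proceed in stages $r=0,\ldots,m-1$. While the current slope exceeds $p_r+\sigma$, present $(\sigma,-1)$. Each resulting error exceeds $b_r+\varepsilon$ in magnitude. If this happens $m$ times in one stage, stop, since $\gamma_n\le b_r$.

Otherwise the slope becomes at most $p_r+\sigma$. Present $(1,b_{r+1}+p_{r+1})$ and end the stage. This error is at least $1+3\sigma>b_m+\varepsilon$. Completing all stages gives $m$ violations, since $\gamma_n\le b_m$. ∎

### B. Example 2: Gaussian Kernel

Let $\kappa(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|_2^2/(2\xi^2))$ on $[0,1]^L$. Expand $\exp(\mathbf x^{\mathrm T}\mathbf x'/\xi^2)$ and keep the terms of degree below $q$. This uses at most $q^L$ features and leaves squared distance at most $(L/\xi^2)^q/q!$. For fixed $L$ and $\xi$, it follows that $\omega_k=O(\exp(-k^{1/L}))$ and
$$M(\varepsilon)=O\big(\log^{L+1}(2/\varepsilon)\big).$$

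### C. Example 3: Laplacian Kernel

Let $\kappa(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|_2/\xi)$ on $[0,1]^L$. Since $\|\phi(\mathbf x)-\phi(\mathbf x')\|^2\le2\|\mathbf x-\mathbf x'\|_2/\xi$, a uniform grid gives $\omega_k=O(k^{-1/(2L)})$. Hence
$$M(\varepsilon)=O\big(\varepsilon^{-2L/(L+1)}\big).$$
For uniform noise and $\varepsilon_J\le1/n$, inequality (13) yields
$$\frac1n\sum_{i=1}^n\mathbb E|\hat y_i-f(\mathbf x_i)|=O\big(n^{-(L+1)/(3L+1)}\big)$$
for every input process, without knowledge of the noise amplitude.

## VI. Conclusion

For a kernel model class of known radius, the optimal worst-case number of errors above $\gamma+\varepsilon$ has order $M(\varepsilon)$ when $\varepsilon\le\min\{\gamma^2,1/16\}$, whether or not $\gamma$ is known. Under regular bounded noise, this performance is compatible with sparse updating. If the radius is also unknown, the deterministic asymptotic guarantee doubles for the kernels covered by Theorem 4(b).

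The constants in the proofs are large and have not been optimized, and the algorithm has not been evaluated numerically. Its updates cost more than those of K-BEACON. A low-cost recursion with the same guarantees, and an extension to arbitrary convex model classes, are left open.

## Appendix A: Proofs of Lemmas 2 and 3

All computations take place in a finite-dimensional subspace that contains the vectors involved, and on whose orthogonal complement all the operators equal the identity.

*Proof of Lemma 2:* The argument is a regularized form of the cut inequality for inscribed ellipsoids [14]. Let $(w,\mathbf P)$ and $(w',\mathbf P')$ be optimal for $\mathcal D$ and $\mathcal D'$, with values $F$ and $F'$. Put
$$\bar w=\frac{w+w'}2,\qquad h=\frac{\sqrt k}2(w'-w).$$
Then $\bar w\in\mathcal F$ and
$$k\|\bar w\|^2=\tfrac k2(\|w\|^2+\|w'\|^2)-\|h\|^2.\tag{14}$$

The hypothesis excludes $\phi(\mathbf x_*)=0$, since that would give $g(\mathcal D')\ge|y_*|\ge\theta$. The new constraint implies $|w'(\mathbf x_*)-w(\mathbf x_*)|\ge\sqrt{\mathbf P'[\mathbf x_*]/k}$, so $4h(\mathbf x_*)^2\ge\mathbf P'[\mathbf x_*]>0$. By the Cauchy–Schwarz inequality,
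$$\langle h,\mathbf P'^{-1}h\rangle\ge1/4.\tag{15}$$

Write $\mathbf P=\mathbf A\mathbf A^{\mathrm T}$ and $\mathbf P'=\mathbf A\boldsymbol\Lambda^2\mathbf A^{\mathrm T}$, where $\boldsymbol\Lambda$ is diagonal with positive entries $\lambda_r$. The matrix $\mathbf G=\mathbf A\boldsymbol\Lambda\mathbf A^{\mathrm T}$ satisfies
$$\mathbf G\preceq\frac{\mathbf P+\mathbf P'}2\preceq\mathbf I,\qquad\det\mathbf G=\sqrt{\det\mathbf P\det\mathbf P'},\qquad\mathbf G[\mathbf x]\le\sqrt{\mathbf P[\mathbf x]\mathbf P'[\mathbf x]}.$$

For $(\mathbf x,y)\in\mathcal D$ and either sign, let $a=\sqrt k\,(\theta\pm(y-w(\mathbf x)))$. Define $a'$ and $\bar a$ in the same way from $w'$ and $\bar w$. Then
$$a\ge\sqrt{\mathbf P[\mathbf x]},\qquad a'\ge\sqrt{\mathbf P'[\mathbf x]},\qquad\bar a=\frac{a+a'}2,\qquad\bar a^2=aa'+h(\mathbf x)^2.$$
A pair $(\bar w,\bar{\mathbf P})$ with $\bar{\mathbf P}\in\mathcal P$ is feasible for $\mathcal D$ if $\bar{\mathbf P}[\mathbf x]\le\bar a^2$ for every stored pair and both signs.

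*Case 1: Some $\lambda_r<1/4$.* Take $\bar{\mathbf P}=(\mathbf P+\mathbf P'+2\mathbf G)/4\preceq\mathbf I$. Then $\bar{\mathbf P}[\mathbf x]\le\bar a^2$, and
$$\frac{\det\bar{\mathbf P}}{\det\mathbf G}=\prod_r\frac{(1+\lambda_r)^2}{4\lambda_r}\ge\frac{25}{16}.$$

*Case 2: All $\lambda_r\ge1/4$.* Now $\mathbf G\preceq4\mathbf P'$, so (15) gives
$$\det(\mathbf G+hh^{\mathrm T})=\big(1+\langle h,\mathbf G^{-1}h\rangle\big)\det\mathbf G\ge\tfrac{17}{16}\det\mathbf G.$$
Also, $(\mathbf G+hh^{\mathrm T})[\mathbf x]\le aa'+h(\mathbf x)^2=\bar a^2$. At most one eigenvalue of $\mathbf G+hh^{\mathrm T}$ exceeds 1, and it is at most $1+\|h\|^2$. Obtain $\bar{\mathbf P}$ by lowering that eigenvalue to 1, if it exists. This decreases $\ln\det$ by at most $\|h\|^2$.

In both cases $(\bar w,\bar{\mathbf P})$ is feasible for $\mathcal D$. By (14),
$$F\le\tfrac12(F+F')-\ln(17/16).$$
Hence $F'-F\ge2\ln(17/16)>1/9$. ∎

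*Proof of Lemma 3:* Write $k=k_j$. There is a subspace $V$ with $\dim V<k$ such that the orthogonal projector $\mathbf R$ onto $V^\perp$ satisfies $\mathbf R[\mathbf x]\le k\delta_j^2/4$ for all $\mathbf x$.

Let $p\in\mathcal F$ attain $g$, and let $(w',\mathbf P')$ be optimal for $(\mathcal D,\theta',k')$. With $\alpha=1/36$ and $\rho=\alpha^2\min\{1,k/k'\}$, define
$$w=(1-\alpha)p+\alpha w'\in\mathcal F,\qquad\mathbf P=\rho\mathbf P'+(1-\rho)\mathbf R\in\mathcal P.$$
For each stored pair,
$$\begin{aligned}|y-w(\mathbf x)|+\sqrt{\mathbf P[\mathbf x]/k}&\le(1-\alpha)g+\alpha\Big(|y-w'(\mathbf x)|+\sqrt{\mathbf P'[\mathbf x]/k'}\Big)+\delta_j/2\\&\le g+18\alpha\delta_j+\delta_j/2\le\theta.\end{aligned}$$
Thus $(w,\mathbf P)$ is feasible.

The matrices $\mathbf P'^{-1}\mathbf R$ and $\mathbf R\mathbf P'^{-1}\mathbf R$ have the same characteristic polynomial, and $\mathbf R\mathbf P'^{-1}\mathbf R\succeq\mathbf R$. Therefore
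$$\frac{\det\mathbf P}{\det\mathbf P'}=\det\big(\rho\mathbf I+(1-\rho)\mathbf R\mathbf P'^{-1}\mathbf R\big)\ge\det\big(\rho\mathbf I+(1-\rho)\mathbf R\big)\ge\rho^k.$$
Since $k\|w\|^2\le k$ and $k\ln(1/\rho)\le8k+k'$, inequality (11) follows.

For (12), the pair $(p,\mathbf I)$ shows that $\Phi(\mathcal D,g+\delta_0,k_0)\le k_0$. For $j\ge1$, apply (11) with $\theta'=g+\delta_{j-1}$ and $k'=k_{j-1}\le k_j$, and use induction. ∎

## Appendix B: Proof of Theorem 1

We first prove a stronger count. In conditions involving $e_i$, the quantities $g$ and $\ell_j$ have the values used to form $\hat y_i$.

*Lemma 4:* Let $q\le J$ be finite, and let $\gamma$ be at least the value of $g$ after time $n$. At most $CK_q$ instants $i\le n$ satisfy
$$g\ge\gamma-15\quad\text{and}\quad|e_i|>\max\{\ell_q,(g+\gamma)/2\}.\tag{16}$$

*Proof:* The quantities $g$ and $g_j$ never decrease, and they remain at most $\gamma$ through time $n$. Because the dyadic grids are nested, a change of $\theta_j$ implies a change of $\theta_l$ for every $l>j$. Neither Step 3 nor Step 5 increases the total weight.

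Let $t_0\ge0$ be the first time after which $g_0>\gamma-16$. Every instant satisfying (16) is later than $t_0$, so we may assume $t_0<n$. Either $t_0=0$, or Step 5 was performed with $r=0$ at time $t_0$. If $Z$ is the total weight after that time, then
$$\pi_j\ge2^{-j-1}Z\quad\text{for all }j.\tag{17}$$

*1) A reference component.* For $t_0\le t\le n$, let $a(t)$ be the least $j<q$ such that $g_j+8\delta_j\le\gamma$ after time $t$. Put $a(t)=q$ if there is none. This index is non-decreasing, and after time $t$,
$$\gamma-g<16\delta_{a(t)}.\tag{18}$$
For $a(t)\ge1$, this holds because index $a(t)-1$ fails the defining test. For $a(t)=0$, it follows from the choice of $t_0$.

Call $t>t_0$ a *switch* if $\theta_{a(t-1)}$ changes at time $t$. At other times, $a(t)=a(t-1)$.

For a fixed $l$, the threshold $\theta_l$ changes at no more than 17 times $t\in(t_0,n]$ with $a(t)\ge l$. Indeed, after the first such change, (18) confines $g_l$ to the 17 multiples of $\delta_l$ in $(\gamma-17\delta_l,\gamma]$.

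Let $u_t$ be the number of indices $l\le a(t)$ whose thresholds change at time $t$. At a switch, $\theta_{a(t)}$ is among them. Consequently,
$$\sum_{t_0<t\le n}u_t\le17(q+1),\qquad\sum_{\text{switches }t}k_{a(t)}\le17K_q.\tag{19}$$

*2) Its refutations.* Let $R$ count the updating times $t\in(t_0,n]$ at which $y_t$ refutes component $a(t-1)$. Let $\Phi_t$ be the value of $\Phi(\mathcal D,\theta_{a(t)},k_{a(t)})$ after time $t$. By (12), $0\le\Phi_t\le10K_q$.

At a time that is not a switch, $\Phi_t\ge\Phi_{t-1}$. If that time is counted by $R$, Lemma 2 gives an increase of at least $1/9$.

At a switch, put $j=a(t-1)$ and let $g$ be the old fitting error. By (5) and (18), the new reference threshold lies in $(g,\gamma+2\delta_j]\subseteq(g,g+18\delta_j]$. Apply (11) to the old dictionary, and then add the new pair. This gives
$$\Phi_t\ge\Phi_{t-1}-10k_{a(t)}.$$
Summing over time, and allowing one refutation at each switch, we obtain from (19)
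$$R\le9(10K_q+170K_q)+17(q+1)\le CK_q.\tag{20}$$

*3) Its weight.* Suppose that time $t$ satisfies (16), and put $j=a(t-1)$. If $j<q$, then
$$\ell_j=g_j+4\delta_j\le(g_j+\gamma)/2\le(g+\gamma)/2.$$
Thus $|e_t|>\ell_j$, and the same holds directly if $j=q$. An update occurs, and the reference weight receives the factor $5/4$ in (9).

Step 5 affects the reference weight only at a switch. There $r\le a(t-1)$ and $u_t=a(t)-r+1$. The weight assigned to $a(t)$ is therefore at least $2^{-u_t}$ times the weight of $a(t-1)$ just before Step 5.

Let $N$ count the instants satisfying (16). By (9), (17) and (19), the final weights satisfy
$$Z\ge\pi_{a(n)}\ge Z\,2^{-18(q+1)}\,(5/4)^N\,2^{-R}.$$
Together with (20) and $q+1\le K_q$, this proves $N\le CK_q$. ∎

To prove Theorem 1, take $\gamma=\gamma_n$, and let $q$ be the least index with $4\delta_q\le\varepsilon$. Then $q\le J$. Through time $n$ we have $g\le\gamma$ and $\ell_q\le\gamma+\varepsilon$. Every violation with $g\ge\gamma-15$ is thus counted by Lemma 4.

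There is at most one other violation. Indeed, a violating pair is stored, after which
$$g\ge|y_i|-1\ge|e_i|-2>\gamma-2.$$
Hence $N_n(\varepsilon)\le1+CK_q$, and (2) and (3) complete the proof. ∎

## Appendix C: Proof of Theorem 2

Put $l_k=\lfloor\log_4(s_k/(2\varepsilon))\rfloor_+$, with $l_k=0$ if $s_k=0$. This sequence is non-increasing. For $l\ge1$, let $n_l=\#\{k:l_k\ge l\}$.

For $k=1,\ldots,n_1$, successively choose inputs $\mathbf a_k$ such that
$$r_k=\operatorname{dist}\big(\phi(\mathbf a_k),\operatorname{span}\{\phi(\mathbf a_t):t<k\}\big)\ge\omega_k/2.$$
Gram–Schmidt orthogonalization gives orthonormal functions $\psi_k$ with $\psi_k(\mathbf a_k)=r_k$ and $\psi_t(\mathbf a_k)=0$ for $t>k$. If $l_k=l$, then
$$r_k\ge\omega_{n_l}/2\ge4^l\varepsilon\sqrt{n_l}.$$

Consider the functions $f=\sum_kb_k\psi_k/r_k$, where $b_k$ ranges over a symmetric grid of $2^{l_k}$ points with spacing $3\varepsilon$. They all belong to $\mathcal F$, because
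$$\|f\|^2\le\sum_{l\ge1}n_l\frac{(\frac32\,2^l\varepsilon)^2}{16^l\varepsilon^2n_l}\le\frac34,$$
where terms with $n_l=0$ are omitted. Moreover, $f(\mathbf a_k)-b_k$ depends only on $b_1,\ldots,b_{k-1}$.

We determine the coefficients in order, presenting $\mathbf a_k$ exactly $l_k$ times. Before each presentation, the remaining values of $f(\mathbf a_k)$ form a grid of even size with some midpoint $\mu$. If $\hat y\le\mu$, return $y=\mu+\gamma+\frac32\varepsilon$ and keep the upper half of the grid. Otherwise return $y=\mu-\gamma-\frac32\varepsilon$ and keep the lower half. In either case, $|e|>\gamma+\varepsilon$.

Since $2\cdot4^{l_k}\varepsilon\le1$, the retained half has length at most $\frac32\,2^{l_k}\varepsilon\le2\sqrt\varepsilon\le2\gamma$. All its values are therefore within $\gamma$ of $y$. The function remaining at the end fits all the data within $\gamma$.

The number of errors exceeding $\gamma+\varepsilon$ is
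$$\sum_kl_k\ge\frac12\sum_k\log^+\frac{s_k}{8\varepsilon}=\frac12M(16\varepsilon),$$
which is at least $M(\varepsilon)/C$ by (2).

For a randomized filter, choose each half by an independent fair coin. Each error then exceeds $\gamma+\varepsilon$ with probability at least $1/2$. Averaging gives a fixed sequence with the asserted expected count. ∎

## Appendix D: Proof of Theorem 3

By (5), the targets decrease with $j$. Hence an update occurs exactly when $|e_i|>\ell_J$.

(a) Fix a value $m\delta_J$ taken by $g_J$. Apply Lemma 4 with $q=J$ and $\gamma=(m+1)\delta_J$, up to the last time, no later than $n$, after which $g_J$ has that value. Every update that starts and ends at this value satisfies (16), so there are at most $CK_J$ of them. At most one further update leaves the value. There are at most $1+\gamma_n/\delta_J$ values, and (3) gives the claim.

(b) Definition 1 implies $|v_i|\le\gamma$, and hence $g\le\gamma$, almost surely. Write
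$$\ell=\ell_J,\qquad\ell'=\max\{\ell,(g+\gamma)/2\},\qquad\Delta_i=|\hat y_i-f(\mathbf x_i)|.$$

We first count the instants with $|e_i|>\ell'$. Lemma 4 bounds those with $g\ge\gamma-15$. At any other such instant the pair is stored, and the new fitting error exceeds $(g+\gamma)/2-2$. The gap $\gamma-g$ then shrinks to at most $2/3$ of its previous value. The total count is therefore at most $CK_J+2\log(1+\gamma)$.

All probabilities below are conditional on the past and $\mathbf x_i$. If $\ell'>\ell$, then $\gamma-\ell'\ge(\gamma-\ell)/2>0$. Since $T(2s)\le2^\beta T(s)$,
$$\begin{aligned}\operatorname{Prob}\{|e_i|>\ell\}&\le2c_2T(\gamma-\ell+\Delta_i)\\&\le2^{\beta+1}c_2T(\gamma-\ell'+\Delta_i)\le2^{\beta+1}\frac{c_2}{c_1}\operatorname{Prob}\{|e_i|>\ell'\}.\end{aligned}$$
The resulting inequality is trivial if $\ell'=\ell$. Taking expectations and summing over $i$ bounds the expected number of updates.

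Finally, $\Delta_i\le2$, so
$$\operatorname{Prob}\{|e_i|>\gamma+\varepsilon\}\ge c_1T(\Delta_i-\varepsilon)\ge\frac{c_1(\Delta_i-\varepsilon)_+^\beta}{(2\max\{1,\gamma\})^\beta}.$$
Taking expectations, summing and applying Theorem 1 gives (13). ∎

## Appendix E: Proof of Theorem 4

(a) Start one component for each triple $(b,j,m)$ of non-negative integers. Its threshold, target and initial weight are
$$\theta=2^b(m+1)\delta_j,\qquad\ell=2\theta,\qquad\pi=\frac{2^{-b-j-2}}{(m+1)(m+2)}.$$
The weights sum to 1. Each component has its own dictionary of scaled pairs $(\mathbf x,2^{-b}y)$, initially empty. It outputs $2^bw(\mathbf x)$, where $w$ is the optimal center for $(\mathcal D,(m+1)\delta_j,k_j)$. If $g(\mathcal D)\ge(m+1)\delta_j$, it outputs zero instead.

At every instant, combine the outputs by Lemma 1 with $g=0$, and apply (8). Then split each refuted component into two copies, each with half its weight. One copy stores the new pair and the other discards it. The family remains countable, and its total weight remains at most 1.

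Given $f$, $\gamma$ and $\varepsilon$, choose the least $b$ with $2^b\ge B$, the least $j$ with $4\cdot2^b\delta_j\le\varepsilon$, and $m=\lceil\gamma/(2^b\delta_j)\rceil$. This component has target $\ell\le2\gamma+\varepsilon$. At each split, follow the storing copy exactly when $|y_i-f(\mathbf x_i)|\le\gamma$.

Along this line of descent, $g(\mathcal D)\le m\delta_j$. By Lemma 2 and (12), at most $90K_j$ pairs are stored. The number of refutations through time $n$ therefore satisfies
$$R\le\#\{i\le n:|y_i-f(\mathbf x_i)|>\gamma\}+90K_j.$$
If $N$ errors exceed $2\gamma+\varepsilon$, then (9) and the splitting rule give $\pi(5/4)^N4^{-R}\le1$. Thus
$$N\le7R+4\log(1/\pi).$$
By (2) and (3), $K_j\le CM(\varepsilon/B)$. Also $b\le j\le\log(16B/\varepsilon)$ and $m\le1+8\gamma/\varepsilon$. Hence $\log(1/\pi)\le C[M(\varepsilon/B)+\log(1+\gamma)]$, which proves (a).

(b) Let $\mathbf x_*$ be a non-isolated point. Suppose that a finite sequence has been constructed with distinct inputs, all different from $\mathbf x_*$, and with outputs in $[-\gamma,\gamma]$. Fix $0<\eta<\gamma$. By strict positive definiteness, some $f\in\mathcal H$ interpolates these data and has $f(\mathbf x_*)=-\gamma+\eta$.

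Since $f$ is continuous, there are infinitely many new inputs, different from $\mathbf x_*$, at which $-\gamma<f<-\gamma+2\eta$. Continue the sequence with these inputs and the outputs of $f$. The entire sequence is noiseless, so $|e_i|<\eta$ at some new instant. At that instant, $\hat y_i<-\gamma+3\eta$.

Truncate the sequence there and replace $y_i$ by $\gamma$. The prediction is unchanged, and the error now exceeds $2\gamma-3\eta$. Repeating this extension with $\eta\to0$ produces the required infinite sequence. ∎
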